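# A Levenberg-Marquardt method with subgradient projections for subanalytic problems without error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Behling, Fischer, Herrich, Iusem and Ye proved local R-linear convergence of a Levenberg-Marquardt method with approximate projections for smooth equations with convex constraints. They assume two error bounds, one unconstrained and one constrained. We show that for subanalytic data, and for orthogonal or subgradient projections, the method converges locally without the constrained bound, provided the subproblem residuals are of cubic order. If the regularization parameter is instead kept between two positive constants, then quadratic residuals suffice, both error bounds can be dropped, and the data may be nonconvex and merely locally Lipschitz. In both cases the whole sequence converges to a possibly nonisolated solution at a polynomial rate or faster. The proof constructs a Lyapunov function common to all steps of the method. As a by-product, cyclic projections onto finitely many closed subanalytic sets converge near every common point.

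**Keywords** Constrained equation · Levenberg-Marquardt method · Subgradient projection · Non-isolated solution · Subanalytic set · Lipschitz stratification

## 1 Introduction

We study the problem

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

with a locally Lipschitz map $H:\mathbb R^n\to\mathbb R^m$ and a closed set $\Omega\subseteq\mathbb R^n$. We write $O:=H^{-1}(0)$ and $X:=O\cap\Omega$, and fix a solution $x^*\in X$. Norms are Euclidean, $\mathcal B(x,r)$ is a closed ball, and $\operatorname{dist}[x,W]$ is the distance from $x$ to $W$.

The local theory of Levenberg-Marquardt methods near nonisolated solutions, begun by Yamashita and Fukushima [19], rests on error bounds. Two of them concern us here.

**Condition 1** *For some $\omega>0$, the inequality $\omega\operatorname{dist}[x,O]\le\|H(x)\|$ holds for all $x$ near $x^*$.*

**Condition 2** *For some $\omega>0$, the inequality $\omega\operatorname{dist}[x,X]\le\|H(x)\|$ holds for all $x\in\Omega$ near $x^*$.*

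Suppose for the moment that $H$ has a Lipschitz Jacobian and that $\Omega$ is convex. The projected method of Kanzow, Yamashita and Fukushima [13] follows each unconstrained Levenberg-Marquardt step by a projection onto $\Omega$. It converges quadratically if the inequality in Condition 2 also holds outside $\Omega$; the same strong assumption is used in [12] for feasible inexact projections. Behling, Fischer, Herrich, Iusem and Ye [5, Theorem 1] proved R-linear convergence under Conditions 1 and 2. They allow approximate projections, their main example being the subgradient projection of Fukushima [11]. R-linear convergence of the projected method was later derived from Condition 2 in [4]. Weaker, Hölderian bounds have been used for unconstrained equations [1].

Condition 2 excludes, for instance, a parabola touching a line. Results that cover such tangencies usually assume semialgebraic or subanalytic data. The Kurdyka-Łojasiewicz approach [2] applies to descent methods, but a subgradient projection need not decrease the constraint violation. For alternating orthogonal projections onto two semialgebraic sets, Drusvyatskiy, Ioffe and Lewis [10] showed that locally all cluster points are solutions. Noll and Rondepierre [17] obtained convergence of the sequence for two subanalytic sets under a Hölder regularity condition. Borwein, Li and Yao [9] gave rates for several convex basic semialgebraic sets. We know of no convergence result for the method of [5] with nonlinear $H$ and no constrained error bound.

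Theorem 1 below provides one. For subanalytic data and for orthogonal or subgradient projections, it gives local convergence at a rate $O(k^{-\sigma})$, $\sigma>0$, in two situations.

- The regularization parameter is $\|H(x^k)\|$, as in [5], $H$ has a Lipschitz Jacobian, Condition 1 holds, and the subproblem residuals are $O(\|H(x^k)\|^3)$. Condition 2 is not needed.
- The parameter stays in an arbitrary compact subinterval of $(0,\infty)$, and the residuals are $O(\|H(x^k)\|^2)$. Neither condition is needed, nor is differentiability of $H$.

In neither case do we assume convexity or a constraint qualification. For limits outside a nowhere dense subset of $X$ we also obtain the sharp exponent.

Our theorem does not contain that of [5], which needs no subanalyticity, admits every approximate projector, and allows larger residuals than our first case. Examples show that the first two features, and the linear rate, cannot be kept once Condition 2 is removed.

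The main tool is a function $V$ that behaves like $\frac12\|x-x^*\|^2\log(1/\|x-x^*\|)$ and decreases under each step of the method. It replaces the squared distance to a solution used in convex analysis. We build it from uniformization [6] and from the Lipschitz stratifications of Mostowski [16] and Parusiński [18]. The orthogonality of subgradients to strata goes back to Bolte, Daniilidis, Lewis and Shiota [7], and Lai and Song [15] have used Lipschitz stratifications to study subgradient sequences with small step sizes. Extension by an infimum of paraboloids is a familiar device, see [3]. The function $V$ itself appears to be new.

Section 2 describes the algorithm, Sect. 3 contains the analysis, and Sect. 4 discusses the limits of the result.

## 2 Levenberg-Marquardt algorithm with subgradient projections

We denote by $\partial f(x)$ the Clarke subdifferential of a locally Lipschitz function $f$. It is the convex hull of all limits of gradients $\nabla f(x')$ as $x'\to x$ through points of differentiability. For convex $f$ it is the usual subdifferential [8].

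### 2.1 Inexact subproblems

Given $s\in\mathbb R^n\setminus O$, choose $\alpha>0$ and a matrix $J$ whose $i$th row belongs to $\partial H_i(s)$ for each $i$. If $H$ is continuously differentiable, $J$ is the Jacobian $J_H(s)$. The subproblem is

$$\min_x\ \tfrac12\|H(s)+J(x-s)\|^2+\tfrac12\alpha\|x-s\|^2-\pi^\top(x-s). \tag{2}$$

As in [5], the vector $\pi$ models the residual of an inexact solve. We require

$$\|\pi\|\le\varkappa\,\alpha\,\|H(s)\|^2 \tag{3}$$

for a fixed $\varkappa\ge0$. The solution of (2) is denoted by $x(s)$. For $s\in O$ we put $x(s):=s$.

### 2.2 Approximate projections

Let $\Omega=\{x\mid g_i(x)\le0,\ i=1,\dots,p\}$ with locally Lipschitz functions $g_i:\mathbb R^n\to\mathbb R$. For any choice of $v\in\partial g_i(x)$, the subgradient projection is

$$P_i(x):=\begin{cases}x-\dfrac{g_i(x)}{\|v\|^2}\,v&\text{if } g_i(x)>0,\\[1mm] x&\text{otherwise.}\end{cases} \tag{4}$$

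It will turn out that $v\ne0$ in the first case when $x$ is near $x^*$.

For $p=1$ and convex $g_1$, this is the projector of [5, Proposition 1]. Orthogonal projections onto a closed set $A$ are also covered. Indeed, let $g_i:=\operatorname{dist}[\cdot,A]$ and let $y\in A$ be nearest to $x\notin A$. On the open segment from $y$ to $x$ the function $g_i$ has gradient $v=(x-y)/\|x-y\|$. Hence $v\in\partial g_i(x)$, and (4) returns $y$.

### 2.3 The algorithm

**Algorithm 1**

- **S1** Choose $x^0\in\mathbb R^n$ and set $k:=0$.
- **S2** Compute $x(x^k)$ as in Sect. 2.1.
- **S3** Set $x^{k+1}:=P_p\circ\dots\circ P_1(x(x^k))$.
- **S4** Increase $k$ by one and return to S2.

All subgradients, parameters and residuals may be chosen anew at every step.

## 3 Convergence analysis

### 3.1 Assumptions

**Assumption 1** The functions $H_1,\dots,H_m,g_1,\dots,g_p$ are locally Lipschitz and subanalytic.

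A function is subanalytic if its graph is a subanalytic set [6]. Analytic functions, semialgebraic functions, finite maxima of analytic functions, and distances to subanalytic sets are examples.

**Assumption 2** One of the following holds.

- **(a)** The parameter $\alpha$ in (2) always lies in a fixed interval $[\underline\alpha,\overline\alpha]\subset(0,\infty)$.
- **(b)** The parameter is $\alpha=\|H(s)\|$, the map $H$ has a Lipschitz Jacobian near $x^*$, and Condition 1 holds.

Constraints with $g_i(x^*)<0$ play no role near $x^*$. We discard them, so that all functions in Assumption 1 vanish at $x^*$.

A *stratification* of a compact subanalytic set $Y\subset\mathbb R^N$ of dimension at most $j$ is a chain $S_0\subseteq\dots\subseteq S_j=Y$ of compact subanalytic sets such that $S_0$ is finite and each $S_i\setminus S_{i-1}$ is empty or a smooth embedded manifold of dimension $i$. The *strata* are the points of $S_0$ and the finitely many connected components of these manifolds. A vector field is *tangent* if its value at each point is tangent to the stratum of that point.

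Besides the elementary properties of subanalytic sets, we use four known theorems.

**(F1)** (Łojasiewicz inequality, [6, Theorem 6.4]) Let $f_1,f_2$ be continuous subanalytic functions on a compact subanalytic set, with $f_2^{-1}(0)\subseteq f_1^{-1}(0)$. Then $|f_1|\le C|f_2|^\theta$ for some $C>0$ and $\theta\in(0,1]$.

**(F2)** (Uniformization and normal crossings, [6, Theorem 0.1 and Corollary 4.9]) Every compact subanalytic set is the image of a compact real analytic manifold under an analytic map $\Phi$. Given finitely many linear functions $l$, one can choose $\Phi$ so that, in suitable local coordinates $t$ around each point, every $l\circ\Phi$ is either identically zero or a monomial in $t$ times a nonvanishing analytic function.

**(F3)** (Kurdyka [14], after taking closures) Every compact subanalytic set is a finite union of compact subanalytic sets in each of which any two points $y,y'$ are joined by an arc of length at most $C\|y-y'\|$, for some constant $C$.

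**(F4)** (Lipschitz stratification, Parusiński [18, Sect. 1]) Let $Y$ be compact and subanalytic of dimension at most $j$, where $j\ge1$. Let finitely many compact subanalytic subsets be given, one of which is a point. Then there are a stratification $S_0\subseteq\dots\subseteq S_j=Y$, in which the given sets are unions of strata, and a constant $C$ with the following property. Every $L$-Lipschitz tangent field on a compact set $W$ with $S_{j-1}\subseteq W\subseteq Y$ extends to a $CL$-Lipschitz tangent field on $Y$.

### 3.2 A Lyapunov function

For vectors of any dimension put

$$\ell(v):=v\log\frac1{\|v\|},\qquad \psi(v):=\frac12\|v\|^2\log\frac1{\|v\|}+\frac14\|v\|^2,$$

with value zero at $v=0$. Then $\nabla\psi=\ell$.

**Lemma 1** *For all $v$, all $h\neq0$ and all $R>0$,*

$$\|\ell(v)-v\log(1/R)\|\le R\quad\text{if }\|v\|\le R, \tag{5}$$

$$\tfrac12\|h\|^2\Big(\log\frac1{\|v\|+\|h\|}-1\Big)\le\psi(v+h)-\psi(v)-\ell(v)^\top h\le\psi(h)+2\|h\|^2, \tag{6}$$

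$$\psi(v)\le\tfrac12\|v\|^2\log(1/R)+\tfrac14R^2. \tag{7}$$

*Proof* Inequality (5) says that $t\log(R/t)\le R$ for $0<t\le R$.

The middle term of (6) equals $\int_0^1(1-t)\,h^\top\nabla^2\psi(v+th)\,h\,dt$, and the eigenvalues of $\nabla^2\psi(w)$ lie between $\log(1/\|w\|)-1$ and $\log(1/\|w\|)$. This gives the lower bound. If $t_0$ minimizes $\|v+th\|$ on $[0,1]$, then $\|v+th\|\ge|t-t_0|\,\|h\|$ there. Since $\int_0^1\log(1/|t-t_0|)\,dt\le2$, the upper bound follows.

Finally, (7) bounds the concave function $t\mapsto\frac14t(1-\log t)$, at $t=\|v\|^2$, by its tangent at $R^2$. □

For the rest of this subsection, $Q\subset\mathbb R^N$ is a closed ball of diameter at most $1$, and a finite family of compact subanalytic subsets of $Q$ is given. For a stratification $Y_0\subseteq\dots\subseteq Y_N=Q$, let $T_y$ be the tangent space at $y$ of the stratum containing $y$. Put

$$\rho(y):=\operatorname{dist}[y,Y_{j-1}]\quad\text{for } y\in Y_j\setminus Y_{j-1},\ j\ge1,\qquad \rho(y):=1\quad\text{for } y\in Y_0.$$

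**Lemma 2** *There are a constant $C$ and a stratification of $Q$ such that $Y_0$ contains the center of $Q$, the given sets are unions of strata, and the following hold.*

*(i) For $y\in Q$ and $v\in T_y$, there is a tangent field $u$ on $Q$ with $u(y)=v$ and Lipschitz constant at most $C\|v\|/\rho(y)$.*

*(ii) If $y,y'$ lie in the same stratum, then $\operatorname{dist}[y'-y,T_y]\le C\|y'-y\|^2/\rho(y)$.*

*Proof* Start with $Y_N:=Q$. Given $Y_j$ with $j\ge1$, apply (F4) to $Y_j$ and the following subsets: the center of $Q$, the pieces of $Y_j$ provided by (F3), and either the given sets (if $j=N$) or the sets $S_0,\dots,S_j$ of the preceding application. Call the resulting stratification $\mathcal S^j$, and let $Y_{j-1}$ be its set $S_{j-1}$.

The chain $(Y_j)$ is a stratification of $Q$. Each of its strata in $Y_j$ lies in a stratum of $\mathcal S^j$, and its $j$-dimensional strata are those of $\mathcal S^j$. In particular, the given sets are unions of strata. Moreover, a field that is tangent for $(Y_j)$ is tangent for $\mathcal S^j$, and its extension from $W\supseteq Y_{j-1}$ to $Y_j$ by (F4) is again tangent for $(Y_j)$.

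Both assertions are trivial for $y\in Y_0$, so let $y\in Y_j\setminus Y_{j-1}$ with $j\ge1$.

(i) The field equal to $0$ on $Y_{j-1}$ and to $v$ at $y$ has Lipschitz constant $\|v\|/\rho(y)$. Extend it successively to $Y_j,\dots,Y_N$.

(ii) It suffices to treat the case where $\|y'-y\|/\rho(y)$ is below a small constant. The stratum lies in one of the pieces from (F3). Hence there is a unit speed arc $c$ in $Y_j$ from $y$ to $y'$ whose length is $O(\|y'-y\|)$ and at most $\rho(y)/2$. The arc stays in $Y_j\setminus Y_{j-1}$, and $\rho(c(t))\ge\rho(y)/2$. For almost every $t$ we have $c'(t)\in T_{c(t)}$. Applying (i) at $c(t)$ and evaluating the field at $y$ gives

$$\operatorname{dist}[c'(t),T_y]=O(\|y'-y\|/\rho(y)).$$

Integration over $t$ proves (ii). □

We fix this stratification. The next lemma says that any bounded number of points can be moved along their strata so that each difference $v$ of two of them has velocity close to $\ell(v)$.

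**Lemma 3** *For every $k$ there is a constant $C$ such that each set $F\subset Q$ of at most $k$ points carries a tangent field $e$ with*

$$\|e(y)-e(y')-\ell(y-y')\|\le C\|y-y'\|\qquad\text{for all } y,y'\in F. \tag{8}$$

*Proof* There are finitely many strata, so it suffices to consider $F=\{y_1,\dots,y_k\}$ with $y_i$ in a prescribed stratum $M_i$. Apply (F2) to $\overline M_1\times\dots\times\overline M_k$ and write $\Phi=(\Phi_1,\dots,\Phi_k)$. The manifold is covered by finitely many compact subsets of charts on which each coordinate $f$ of each $\Phi_i-\Phi_j$ is zero or has the form

$$f(t)=U(t)\prod_b t_b^{\,n_b}.$$

Here $t$, $U$, $1/U$ and $\nabla U$ are bounded.

Choose $t$ with $\Phi(t)=(y_1,\dots,y_k)$, and let $\xi$ be the bounded vector with components $\xi_b:=\ell(t_b)$. If $f(t)\ne0$, then

$$\nabla f(t)^\top\xi=f(t)\Big(\sum_{b:\,n_b>0}n_b\log\frac1{|t_b|}+\frac{\nabla U(t)^\top\xi}{U(t)}\Big)=\ell(f(t))+O(|f(t)|).$$

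If $f(t)=0$, then $\nabla f(t)^\top\xi=0$, because $\xi_b=0$ whenever $t_b=0$.

Put $e(y_i):=D\Phi_i(t)\xi$. Since $M_i$ is open in $\overline M_i$, the map $\Phi_i$ sends a neighborhood of $t$ into $M_i$. Hence $e(y_i)\in T_{y_i}$. Now (8) follows by applying (5) to each coordinate $f(t)$ of $y_i-y_j$, with $R=\|y_i-y_j\|$. □

Let $\nu$ be the number of strata, and fix the constant of Lemma 3 for $k=N+\nu+2$. A tangent field on a finite set that satisfies (8) with this constant will be called *logarithmic*. Restrictions of logarithmic fields are logarithmic.

The following proposition passes from finite sets to a whole neighborhood. It yields a field that is, in a one-sided sense, a gradient.

**Proposition 1** *There are $c,C>0$ with the following property. Let $z\in Q$, $\Lambda:=1+\log(1/\rho(z))$ and $Z:=Q\cap\mathcal B(z,c\rho(z))$. Then there are $V:Z\to\mathbb R$ and $E:Z\to\mathbb R^N$ such that, for all $y,y'\in Z$ and $w\in Q$,*

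$$V(y')\le V(y)+E(y)^\top(y'-y)+\psi(y'-y)+C\Lambda\|y'-y\|^2, \tag{9}$$

$$\|E(y)-\ell(y-z)\|\le C\Lambda\|y-z\|, \tag{10}$$

$$\operatorname{dist}[E(y)+\ell(w-y),\,T_w]\le C\Lambda\|w-y\|, \tag{11}$$

$$|V(y)-\psi(y-z)|\le C\Lambda\|y-z\|^2. \tag{12}$$

*Proof* All constants, including those hidden in $O(\cdot)$, are independent of $z$. Note that $\Lambda\ge1$.

Let $j_0$ be the dimension of the stratum of $z$. List the strata of dimension at least $j_0$ as $M_1,M_2,\dots$ in order of nondecreasing dimension, with $z\in M_1$. Put

$$r_i:=3^{-i}\rho(z)/2,\qquad Z_0:=\{z\},\qquad Z_i:=(M_1\cup\dots\cup M_i)\cap\mathcal B(z,r_i)\quad(i\ge1).$$

The ball $\mathcal B(z,r_0)$ meets no stratum of dimension below $j_0$. Therefore each $Z_i$ is compact, and the last one is the intersection of $Q$ with a ball of radius at least $3^{-\nu}\rho(z)/2$.

We construct $V$ and $E$ on $Z_i$ by induction, with $V(z)=0$ and $E(z)=0$. We require (9) and (10) on $Z_i$ with a constant $C_i$, together with the following property.

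> **(P)** Each $y\in Z_i$ belongs to a set $F_y\subset Q$ of at most $N+1+i$ points such that, for every logarithmic field $e$ on $F_y$, there is a $C_i\Lambda$-Lipschitz tangent field $u$ on $Q$ with $E(y)=e(y)+u(y)$.

These requirements imply (11) and (12) for $y\in Z_i$, with a larger constant. For (11), take a logarithmic field $e$ on $F_y\cup\{w\}$ and the corresponding $u$. Then

$$E(y)+\ell(w-y)=e(w)+u(w)+O(\Lambda\|w-y\|),\qquad e(w)+u(w)\in T_w.$$

For (12), apply (9) to the pairs $(z,y)$ and $(y,z)$, and use (10). It thus remains to carry out the induction.

**(a) The case $i=0$.** Only (P) needs proof. For $0\le j\le j_0$, let $z_j\in Y_j$ be nearest to $z$, and put $d_j:=\|z-z_j\|$. Then $z_{j_0}=z$, and $d_j\ge\rho(z)$ for $j<j_0$. Let $F_z:=\{z_0,\dots,z_{j_0}\}$, and let $e$ be logarithmic on $F_z$. We construct $O(\Lambda)$-Lipschitz tangent fields $u_j$ on $Q$ with

$$\|e(z_j)+u_j(z_j)\|=O(\Lambda d_j).$$

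The case $j=j_0$ is then (P).

Since $T_{z_0}=\{0\}$, we can take $u_0=0$. Suppose that $u_{j-1}$ is given. We have $\|z_j-z_{j-1}\|\le2d_{j-1}$ and $d_{j-1}\ge\rho(z)$. Hence (8) and (5) yield

$$\|e(z_j)+u_{j-1}(z_j)\|=O(\Lambda d_{j-1}).$$

If $d_j\ge d_{j-1}/2$, take $u_j:=u_{j-1}$. Otherwise $z_j\in Y_j\setminus Y_{j-1}$ and $\rho(z_j)\ge d_{j-1}/2$. By Lemma 2(i), adding an $O(\Lambda)$-Lipschitz tangent field to $u_{j-1}$ then achieves $e(z_j)+u_j(z_j)=0$.

**(b) Extension of $V$.** Suppose that $V$ and $E$ are given on $Z_i$. They are bounded by (10) and (12). For $w\in Z_i$ and $y\in\mathbb R^N$ define

$$q_w(y):=V(w)+E(w)^\top(y-w)+\psi(y-w)+(C_i+1)\Lambda\|y-w\|^2.$$

By (9), $\inf_{w\in Z_i}q_w$ agrees with $V$ on $Z_i$. We use this infimum to define $V$ on $Z_{i+1}$. At points $y\in Z_{i+1}\cap Z_i$ we keep $E(y)$. For these $y$, (10) and (P) persist, and (9) follows from $V\le q_y$.

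Now fix $y\in Z_{i+1}\setminus Z_i\subseteq M_{i+1}$, and put $d:=\operatorname{dist}[y,Z_i]>0$. We have

$$d\le\|y-z\|\qquad\text{and}\qquad d\le\rho(y). \tag{13}$$

The first inequality is clear, and so is the second if $y\in Y_0$. If $j:=\dim M_{i+1}\ge1$, any point of $Y_{j-1}$ within distance $\|y-z\|$ of $y$ lies in $\mathcal B(z,r_i)$, and hence in $Z_i$. This proves the second inequality in general.

**(c) Almost minimizing points are close to $y$.** We claim that

$$w\in Z_i,\quad q_w(y)\le V(y)+d^2\qquad\Longrightarrow\qquad\|y-w\|=O(d). \tag{14}$$

This is trivial for $i=0$. For $i\ge1$, let $\bar y\in Z_i$ be nearest to $y$, and put $h:=y-\bar y$ and $R:=\|w-\bar y\|$. We may assume $R\ge d$. Since $\|\bar y-z\|\le2r_{i+1}<r_i$, the point $\bar y$ locally minimizes the distance to $y$ on its stratum. Hence $h\perp T_{\bar y}$. As $E(\bar y)\in T_{\bar y}$ by (P), we get

$$V(y)\le q_{\bar y}(y)=V(\bar y)+\tfrac12d^2\log(1/d)+O(\Lambda d^2).$$

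On the other hand, (9) gives $q_w(\bar y)\ge V(\bar y)+\Lambda R^2$. By (11), the vector

$$\nabla q_w(\bar y)=E(w)+\ell(\bar y-w)+2(C_i+1)\Lambda(\bar y-w)$$

is within $O(\Lambda R)$ of $T_{\bar y}$. Its product with $h$ is therefore $O(\Lambda Rd)$. The lower bound in (6) now gives

$$q_w(y)\ge V(\bar y)+\Lambda R^2-O(\Lambda Rd)+\tfrac12d^2\big(\log(1/(2R))-1\big).$$

Comparing the two estimates, we obtain

$$\Lambda R^2\le O(\Lambda Rd)+\tfrac12d^2\log(2R/d)=O(\Lambda Rd).$$

Thus $R=O(d)$, which proves (14).

**(d) Extension of $E$.** Choose $w_l\in Z_i$ such that $q_{w_l}(y)\to V(y)$ and the bounded sequence $\nabla q_{w_l}(y)$ converges to some $G$. Apply the upper bound in (6) to $q_{w_l}$ and pass to the limit. For all $y'\in Z_{i+1}$ this yields

$$V(y')\le V(y)+G^\top(y'-y)+\psi(y'-y)+(C_i+3)\Lambda\|y'-y\|^2. \tag{15}$$

Fix $w:=w_l$ with $l$ so large that (14) applies and $\|G-\nabla q_w(y)\|\le d$. Then $G=E(w)+\ell(y-w)+O(\Lambda d)$. Define $E(y)$ as the orthogonal projection of $G$ onto $T_y$. By (11) for the point $w\in Z_i$,

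$$\|G-E(y)\|=O(\Lambda d),\qquad E(y)=E(w)+\ell(y-w)+O(\Lambda d). \tag{16}$$

To deduce (9) from (15), we need $|(G-E(y))^\top(y'-y)|=O(\Lambda\|y'-y\|^2)$. If $y'\in Z_i$, this holds because $\|y'-y\|\ge d$. Otherwise $y'\in M_{i+1}$, and it follows from $G-E(y)\perp T_y$, Lemma 2(ii) and (13).

By (13) and (14), both $\|y-w\|$ and $\|w-z\|$ are $O(\|y-z\|)$. Three applications of (5) with a common $R$ give

$$\ell(w-z)+\ell(y-w)=\ell(y-z)+O(\|y-z\|).$$

Thus (10) at $w$ and (16) imply (10) at $y$.

Finally, put $F_y:=F_w\cup\{y\}$. Let $e$ be logarithmic on $F_y$, and let $u$ be the field provided by (P) at $w$. By (16), (8) and (14), the vector $E(y)-e(y)-u(y)\in T_y$ has norm $O(\Lambda d)$. By (13) and Lemma 2(i), it is the value at $y$ of an $O(\Lambda)$-Lipschitz tangent field. Adding that field to $u$ proves (P) at $y$.

This completes the induction, which has at most $\nu$ steps. □

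### 3.3 Local analysis

Assumptions 1 and 2 are in force throughout this subsection. An iteration of Algorithm 1 consists of $p+1$ *elementary steps* $x\mapsto x^+$. A Levenberg-Marquardt step with $H(x)=0$, or a step (4) with $g_i(x)\le0$, is called *trivial*. Every other step has the form

$$x^+=x+h+\zeta,\qquad h=-J^\top\lambda,\qquad(JJ^\top+\alpha I)\lambda=f,\qquad\|\zeta\|\le\varkappa\|f\|^2. \tag{17}$$

For a Levenberg-Marquardt step, $f=H(x)$ and $\zeta=(J^\top J+\alpha I)^{-1}\pi$. For a step (4), $f=g_i(x)$, $J=v^\top$, $\alpha=0$ and $\zeta=0$. We measure a step by

$$a:=\lambda^\top f=\|h\|^2+\alpha\|\lambda\|^2,$$

and put $a:=0$ for trivial steps.

**Lemma 4** *There is $C>0$ such that all steps (17) from points near $x^*$ satisfy*

$$\|f\|^2\le Ca,\qquad\|\lambda\|\,\|f\|\le Ca,\qquad\|x^+-x\|^2\le Ca. \tag{18}$$

*For Levenberg-Marquardt steps, also $\|\lambda\|\le C\|f\|$.*

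*Proof* The first inequality holds because $J$ and $\alpha$ are bounded. The third follows from the first and from $\|h\|^2\le a$. For a step (4), $\|\lambda\|\,\|f\|=a$. It remains to prove $\|\lambda\|=O(\|f\|)$ for Levenberg-Marquardt steps. Under Assumption 2(a), $\|\lambda\|\le\|f\|/\underline\alpha$.

Under Assumption 2(b), let $y\in O$ be nearest to $x$ and put $d:=\|x-y\|$. Let $v$ be a unit vector orthogonal to $\ker J_H(y)$. For $o\in O$ near $y$ we have $J_H(y)(o-y)=O(\|o-y\|^2)$. Hence $\operatorname{dist}[y+tv,O]\ge t-O(t^2)$ as $t\downarrow0$, and Condition 1 gives $\|J_H(y)v\|\ge\omega$. So the nonzero singular values of $J_H(y)$ are at least $\omega$.

Consequently, each singular value $\varsigma$ of $J=J_H(x)$ is either $O(d)$ or at least $\omega/2$. As $\alpha\ge\omega d$, the quotients $\varsigma/(\varsigma^2+\alpha)$ are uniformly bounded. Inserting $f=J(x-y)+O(d^2)$ into $\lambda=(JJ^\top+\alpha I)^{-1}f$ gives $\|\lambda\|=O(d)=O(\|f\|)$. □

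We now apply Sect. 3.2 with $N=n+1$ and a small ball $Q$ centered at $(x^*,0)$. The given sets are the intersections with $Q$ of the hyperplane $\mathbb R^n\times\{0\}$ and of the graphs of all $H_i$ and $g_i$. We identify $x\in\mathbb R^n$ with $(x,0)$, and write

$$\phi(t):=t^2\log(1/t).$$

**Lemma 5** *There are $K,\delta>0$ with the following property. Let $z\in X\cap\mathcal B(x^*,\delta)$ and $r(z):=\exp(-K)\,\rho(z)^K$. Then there is a function $V_z$ on $\mathcal B(z,3r(z))$ with*

$$\tfrac14\phi(\|x-z\|)\le V_z(x)\le\phi(\|x-z\|). \tag{19}$$

*Every nontrivial elementary step from $x\in\mathcal B(z,r(z))$ is well defined, ends in $\mathcal B(z,3r(z))$, and satisfies*

$$V_z(x^+)\le V_z(x)-\frac a8\log\frac1{\|x-z\|}. \tag{20}$$

*Proof* Take $V_z:=V$, $E$ and $\Lambda$ from Proposition 1, and note that $r(z)=\exp(-K\Lambda)$. We choose $\delta$ small and $K$ large, independently of $z$. Then $\mathcal B(z,3r(z))$ lies in the domain of $V$, the graphs over this ball lie in the interior of $Q$, and (12) gives (19). By (11) with $w=y$, the vector $E(x)$ is tangent to a stratum contained in the hyperplane. We therefore regard it as a vector in $\mathbb R^n$.

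Let $g$ be one of the functions in Assumption 1, and let $g$ be differentiable at a point $x'$ near $x$. The stratum of $w=(x',g(x'))$ lies in the graph of $g$, so $(\nabla g(x'),-1)\perp T_w$. Take the inner product of this vector with the vector in (11), for $y=(x,0)$. Letting $x'\to x$ and forming convex combinations, we obtain

$$v^\top E(x)=\ell(g(x))+O(\Lambda|g(x)|)\qquad\text{for all } v\in\partial g(x).$$

For the step under consideration put $t:=\|x-z\|$ and $\mu:=\log(1/\|f\|)$. The last formula, with (5) applied to each component of $f$, gives

$$JE(x)=\mu f+O(\Lambda\|f\|). \tag{21}$$

Since $z\in X$, we have $\|f\|=O(t)$. Hence

$$\mu\ge\log(1/t)-O(1)\ge K\Lambda-O(1).$$

For large $K$, therefore, $\mu\ge\frac12\log(1/t)$ and the ratio $\Lambda/\mu$ is as small as we wish. In particular, (21) shows that $J\ne0$, so a step (4) is well defined.

From (21) and (18) we get

$$E(x)^\top h=-\lambda^\top JE(x)=-\mu a+O(\Lambda a). \tag{22}$$

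For large $K$ this implies $\frac78\mu\|h\|^2\le\|E(x)\|\,\|h\|$, while (10) gives $\|E(x)\|\le\frac98\mu t$. Thus $\|h\|\le\frac97t$. Since $\|\zeta\|=O(t^2)$, it follows that $\|x^+-z\|\le3t$.

By (10), $\|E(x)\|=O(1)$, and so $E(x)^\top\zeta=O(a)$. Next, use (7) with $R=\|f\|$, together with $\|h+\zeta\|^2\le\frac54a+5\|\zeta\|^2$ and $\mu\|\zeta\|^2=O(\|f\|^2)$. This gives

$$\psi(h+\zeta)\le\tfrac58\mu a+O(a).$$

Inserting these estimates, (22) and (18) into (9), we conclude that

$$V_z(x^+)-V_z(x)\le-\tfrac38\mu a+O(\Lambda a)\le-\tfrac14\mu a$$

for large $K$. This implies (20). □

We may assume $K\ge3$. Then $\phi$ is increasing on $[0,3r(z)]$, and $\phi(3t)>4\phi(t)$ for $0<t\le r(z)$.

**Lemma 6** *Consider any sequence of elementary steps starting from $x$.*

*(i) If $z\in X\cap\mathcal B(x^*,\delta)$ and $\|x-z\|\le r(z)/3$, then the sequence is well defined and stays in $\mathcal B(z,3\|x-z\|)$.*

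*(ii) There are $\delta_1,\beta>0$ such that, for $x\in\mathcal B(x^*,\delta_1)$, the sequence has diameter at most $6\operatorname{dist}[x,X]^\beta$.*

*Proof* If $x\in X$, all steps are trivial. So let $x\notin X$.

(i) Suppose that all points so far lie in the stated ball. By Lemma 5, the next point $x'$ exists, lies in $\mathcal B(z,3r(z))$, and satisfies $V_z(x')\le V_z(x)$. By (19),

$$\phi(\|x'-z\|)\le4\phi(\|x-z\|)<\phi(3\|x-z\|).$$

Hence $x'$ lies in the stated ball too.

(ii) Put $X_j:=X\cap Y_j$. These sets are compact and subanalytic, and they contain $x^*$. Apply (F1) on $X_N$ to the distances to $X_{j-1}$ and to $Y_{j-1}$. This gives $c>0$ and $b\ge1$ such that

$$r(z)/3\ge c\operatorname{dist}[z,X_{j-1}]^b\qquad\text{for } z\in X_j\setminus X_{j-1},\ j\ge1.$$

Let $d_j:=\operatorname{dist}[x,X_j]$. For small $\delta_1$ we have $\delta_1\ge d_0\ge\dots\ge d_N=\operatorname{dist}[x,X]>0$. Let $j$ be the largest positive index with $d_j\le d_{j-1}^{\,b+1}$, or $j:=0$ if there is none. By maximality, $d_j\le d_N^{\,\beta}$ with $\beta:=(b+1)^{-N}$.

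Let $z\in X_j$ be nearest to $x$. For small $\delta_1$ it lies in $\mathcal B(x^*,\delta)$. If $j=0$, then $r(z)/3=\exp(-K)/3\ge d_0$. If $j\ge1$, then $\operatorname{dist}[z,X_{j-1}]\ge d_{j-1}/2$, and hence

$$r(z)/3\ge c(d_{j-1}/2)^b\ge d_{j-1}^{\,b+1}\ge d_j.$$

In both cases (i) confines the sequence to $\mathcal B(z,3d_j)$. □

To state the rates, define the residual

$$\mathcal R(x):=\|H(x)\|+\sum_{i=1}^p\max\{g_i(x),0\}.$$

By (F1), near any solution there are $\kappa>0$ and $\theta\in(0,1]$ with

$$\operatorname{dist}[x,X]\le\kappa\,\mathcal R(x)^\theta. \tag{23}$$

Thus (23) is not an additional assumption. Condition 2 gives $\theta=1$ near $x^*$ if $p=1$ and $g_1$ is either the distance to $\Omega$ or a convex function with a Slater point.

**Theorem 1** *Let Assumptions 1 and 2 be satisfied. Then there are $\epsilon,C,\sigma>0$ and a set $X'$, nowhere dense in $X$, such that the following holds for every run of Algorithm 1 with $x^0\in\mathcal B(x^*,\epsilon)$.*

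*(i) The sequence $\{x^k\}$ is well defined, stays in $\mathcal B(x^*,3\|x^0-x^*\|)$, and converges to some $\hat x\in X$, with*

$$\|x^k-\hat x\|\le Ck^{-\sigma}\qquad\text{for all } k\ge1.$$

*(ii) Let (23) hold near $\hat x$ with exponent $\theta$, and let $\hat x\notin X'$, as is the case if $\hat x$ is an isolated solution. If $\theta=1$, the convergence is R-linear. If $\theta<1$, then*

$$\|x^k-\hat x\|=O\big(k^{-\theta/(2-2\theta)}\big).$$

*(iii) If (23) holds near $\hat x$ with $\theta=1$, $H$ has a Lipschitz Jacobian near $\hat x$, and all $g_i$ are convex, then the convergence is R-linear also for $\hat x\in X'$.*

*Proof* (i) Choose $\epsilon$ so small that $3\epsilon<\min\{r(x^*),\delta,\delta_1\}$ and that Lemma 4 and (23), with some exponent $\theta_0$, apply on $\mathcal B(x^*,3\epsilon)$. Lemma 6(i) with $z=x^*$ shows that all elementary steps are well defined and stay in $\mathcal B(x^*,3\|x^0-x^*\|)$.

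Let $A_k$ be the sum of the numbers $a$ over the steps of iteration $k$. By (18), these steps have length $O(\sqrt{A_k})$, and the values $\|f\|$ met in them are $O(\sqrt{A_k})$. Since the $g_i$ are Lipschitz,

$$\mathcal R(x^k)^2=O(A_k). \tag{24}$$

Summing (20) with $z=x^*$ gives $\sum_kA_k\le8V_{x^*}(x^0)\le8$. Hence, for each $k\ge1$, there is $j<k$ with $\mathcal R(x^j)=O(k^{-1/2})$. For this $j$ we have $\operatorname{dist}[x^j,X]=O(k^{-\theta_0/2})$. By Lemma 6(ii), the set $\{x^i\mid i\ge j\}$ has diameter $O(k^{-\beta\theta_0/2})$. So $\{x^k\}$ converges, its limit belongs to the closed set $X$, and (i) holds with $\sigma=\beta\theta_0/2$.

(ii) Let $X'$ consist of the points of $X\cap\operatorname{int}\mathcal B(x^*,\delta)$ near which the restriction of $\rho$ to $X$ is not bounded away from zero. Let $U$ be a nonempty relatively open subset of $X\cap\operatorname{int}\mathcal B(x^*,\delta)$, and let $j$ be minimal with $U\subseteq Y_j$. Then $U\setminus Y_{j-1}$, with $Y_{-1}:=\emptyset$, is nonempty and relatively open, and $\rho$ is positive and continuous on it. This set misses $X'$, so $X'$ is nowhere dense in $X$.

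Suppose $\hat x\notin X'$ and put $t_k:=\|x^k-\hat x\|$. We may assume $t_k>0$ for all $k$. For large $k$, Lemma 6(i) applies to $x^k$ and a nearest point $z\in X$. Therefore

$$t_k\le4\operatorname{dist}[x^k,X]. \tag{25}$$

Lemma 6(i) also applies with $z=\hat x$, so the steps of iteration $k$ stay in $\mathcal B(\hat x,3t_k)$. Write $V_k:=V_{\hat x}(x^k)$. By (20), (24), (23), (25) and (19), there are $c_1,c_2>0$ such that, for large $k$,

$$V_k-V_{k+1}\ge c_1t_k^{2/\theta}\log(1/t_k)\ge c_2\,t_k^{2/\theta-2}\,V_k.$$

By (19), there is $\tau_k\in[t_k/3,t_k]$ with $\phi(\tau_k)=V_k$. Since $\tau_{k+1}\le\tau_k$, we have $\tau_{k+1}^2/\tau_k^2\le V_{k+1}/V_k$. The numbers $b_k:=\tau_k^2$ thus satisfy

$$b_{k+1}\le b_k-c_2b_k^{1/\theta}.$$

For $\theta=1$ this is geometric decay. For $\theta<1$, convexity of $b\mapsto b^{1-1/\theta}$ shows that $b_k^{1-1/\theta}$ grows by at least $c_2(1/\theta-1)$ per iteration. Hence $b_k=O(k^{-\theta/(1-\theta)})$, as claimed.

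(iii) This part is a standard Fejér argument. Let $\bar x\in X$ be nearest to $x^k$ and put $d_k:=\|x^k-\bar x\|$. In the Levenberg-Marquardt step we have $J(x^k-\bar x)=f+O(d_k^2)$, $\|\lambda\|=O(d_k)$ and $\|\zeta\|=O(d_k^2)$. Expanding the square gives

$$\|x^+-\bar x\|^2\le d_k^2-a+O(d_k^3).$$

In a nontrivial step (4), convexity gives $v^\top(x-\bar x)\ge g_i(x)$, and hence $\|x^+-\bar x\|^2\le\|x-\bar x\|^2-a$. By (24) and (23), there is $c_3\in(0,1)$ with $\|x^{k+1}-\bar x\|^2\le(1-c_3)d_k^2$ for large $k$. So $d_k$ decays geometrically and $\|x^{k+1}-x^k\|\le2d_k$. □

## 4 Final remarks

Take $p=1$, a convex subanalytic $g_1$, and Assumption 2(b). Then Algorithm 1 is the method of [5] with its subgradient projector and with residuals of order $\|H\|^3$. Theorem 1 shows that this method converges locally however $O$ and $\Omega$ meet.

The case $H=0$ is also of interest. With $p=1$ it gives local convergence of the iteration (4), which is Polyak's subgradient step, for every locally Lipschitz subanalytic inequality. With distance functions $g_i$ it gives the following result, which needs neither the restriction to two sets nor the Hölder regularity in [17].

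**Corollary 1** *Let $\Omega_1,\dots,\Omega_p\subseteq\mathbb R^n$ be closed subanalytic sets with a common point $x^*$. There is $\sigma>0$ such that every sequence of cyclic orthogonal projections started sufficiently near $x^*$ converges to a point of $\bigcap_i\Omega_i$ at the rate $O(k^{-\sigma})$.*

The constants in Theorem 1 depend on a stratification, and we have no explicit estimates for them.

### 4.1 Sharpness of results

In the following examples $x^*=0\in\mathbb R^2$ is the only solution, $\Omega$ is convex, and the subproblems are solved exactly.

*Example 1 (the exponent is sharp)* Let $H(x):=x_2$ and $g_1(x):=x_1^{2q}-x_2$ with an integer $q\ge1$. Condition 1 holds, and (23) holds with $\theta=1/(2q)$. Start at $(t,0)$ with small $t>0$. The second coordinate remains nonnegative, so the first coordinates $t_k$ satisfy

$$t_k\ge t_{k+1}\ge t_k-2q\,t_k^{4q-1}.$$

Hence $t_k^{-(4q-2)}$ has bounded increments, and $t_k\ge ck^{-1/(4q-2)}$ for some $c>0$ and all $k\ge1$. Since $1/(4q-2)=\theta/(2-2\theta)$, the exponent in Theorem 1(ii) cannot be improved.

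*Example 2 (smoothness cannot replace subanalyticity)* Let $\Omega:=\{x\mid x_2\le0\}$ and $H(x):=x_2-f(x_1)$, where

$$f(t):=\exp(-1/t^2)\,(2+\sin t^{-3}),\qquad f(0):=0.$$

Then $H$ is $C^\infty$ and Condition 1 holds. There are arbitrarily small $t>0$ with $f'(t)=0$. From such a point $(t,0)$, the Levenberg-Marquardt step is vertical and the projection returns to $(t,0)\notin X$.

*Example 3 (arbitrary approximate projectors cannot be allowed)* In [5], a map $\tilde P$ is an approximate projector with constant $\gamma<1$ if $\operatorname{dist}[\tilde P(x),\Omega]\le\gamma\operatorname{dist}[x,\Omega]$ and $(x-\tilde P(x))^\top(y-\tilde P(x))\le0$ for all $y\in\Omega$. Fix any $\gamma\in(0,1)$, and let

$$H(x):=x_2+x_1^2,\qquad\Omega:=\{x\mid x_2+x_1^2+x_1^6\le0\},\qquad\alpha:=|H(s)|.$$

Condition 1 holds. For small $t>0$ put $s:=(t,\,-t^2-(1-\gamma/3)t^6)$. Then $x(s)-s$ is a positive multiple of $(2t,1)$, of length $(1-\gamma/3)t^6(1+o(1))$. For $y\in\Omega$, the inequality $y_1^6\ge t^6+6t^5(y_1-t)$ gives

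$$2ty_1+y_2\le t^2-(y_1-t)^2-y_1^6\le t^2-t^6+9t^{10}\le2ts_1+s_2.$$

Thus $s$ is the projection of $x(s)$ onto a halfspace containing $\Omega$. Moreover,

$$\operatorname{dist}[s,\Omega]\le\gamma t^6/3\le\gamma\|x(s)-s\|\le\gamma\operatorname{dist}[x(s),\Omega].$$

Define $\tilde P(x(s)):=s$ along a sequence $t\downarrow0$ for which the points $x(s)$ are distinct, and use the orthogonal projection elsewhere. This is an approximate projector, and the method has fixed points outside $X$ arbitrarily close to $x^*$.

*Example 4 (Condition 1 cannot be deleted from Assumption 2(b))* Write points as $(t,y)$, and let

$$H(t,y):=(y,\ ty-t^6),\qquad g_1(t,y):=t^4-y,\qquad\alpha:=\|H(t,y)\|.$$

Suppose that $t>0$ is small and $t^4/2\le y\le2t^4$. Put $b:=y-6t^5$ and $\Delta:=(b^2+\alpha)(1+t^2+\alpha)-b^2t^2$. Then $b=y(1+O(t))$, while $\alpha$ and $\Delta$ both equal $y(1+O(t^2))$. The Levenberg-Marquardt step has the components

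$$h_1=\frac{b\,((1+\alpha)t^6-\alpha ty)}{\Delta}=t^6(1+O(t)),\qquad h_2=-\frac{b^2y+\alpha(y+t^2y-t^7)}{\Delta}=-y(1+O(t^2)).$$

The subsequent step (4) changes the first coordinate by $O(t^7)$. The next iterate $(t_+,y_+)$ satisfies

$$t_+=t+t^6(1+O(t)),\qquad y_+=t_+^4(1+O(t^2)).$$

The argument can be repeated as long as $t$ is below a fixed positive number. Hence sequences starting arbitrarily close to $x^*$ leave a fixed neighborhood of $x^*$. When both error bounds are dropped, Theorem 1(i) therefore requires a different regularization, such as that of Assumption 2(a).
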